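# On the Discernibility of Topology Changes from Partial Measurements: Criteria for Large Networks and a Complexity Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies when a topology change in a network of identical linear time-invariant agents can be discerned, modulo synchronization, from the outputs of some of the agents, the initial states being unknown. The answer depends on the *network-invariant modes*, which are the eigenvalues of an agent that no coupling gain can move. If an observable agent has none, then for almost all weights one measured agent discerns any change between two strongly connected digraphs, or between two connected undirected graphs.

For arbitrary observable agents we prove two characterizations for large networks. The first concerns large clusters, interconnected through an arbitrary digraph and linked to one measured coordinator. For almost all weights, discernibility of a reconfiguration of some clusters is equivalent to a Hall-type inequality on subspaces. The second associates with each agent a rational polygon that determines, up to additive constants, how large a change must be and how many agents must be measured. The resulting bound holds for every graph and is attained on complete digraphs.

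We then show that, when the agent is part of the input, deciding discernibility for almost all weights is polynomial-time equivalent to symbolic determinant identity testing, already for one edge of a cycle and one measured agent. The same equivalence holds for structural observability and controllability. Finally, we exhibit an agent for which a change between undirected graphs can be discernible only if the number of agents is odd.

## 1. Introduction

A multi-agent system can be protected against link faults only if the faults leave a trace in the recorded signals. Usually only some agents are monitored, only part of their state is measured, and the initial state is unknown. One would then like to know how many agents must be monitored, and how the answer depends on the graph, the agents and the fault.

In [1], Battistelli and Tesi introduced discernibility for networks of identical linear time-invariant (LTI) agents, together with its counterpart for partial measurements, called $M$-discernibility. In [17], it was observed that the reduction of discernibility to a property of the Laplacian matrices needs spectral assumptions. In [9, 10], necessary and sufficient conditions were obtained for directed networks, in terms of eigenspaces and Jordan chains that depend jointly on the agent and on the weights. In [21], graph conditions were given for a weaker property, namely that for generic weights a failure alters the output from some initial state.

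In [7], Fattore and Valcher pointed out that synchronized states are indiscernible under every change of Laplacian, and introduced *discernibility modulo synchronization*. For undirected graphs and full state measurements, they reduced this property to one of the two Laplacians, under a spectral hypothesis on the agent. They left partial measurements as an open direction.

The hypothesis of [7] amounts to the absence of the *network-invariant modes* of Xue and Roy [19]. Such modes are not exotic: a bias or an exosystem that the coupling does not influence produces one. They are also the obstacle in the related problem of controllability of networks of identical multivariable systems [18]. There, graph criteria for generic weights are available for single-input single-output agents [3], and for multichannel agents under restrictions on their fixed modes [20]. In [19] it is shown, for diagonalizable network matrices, that an invariant mode forces a positive fraction of the agents to be actuated. To the best of our knowledge, neither the exact fraction nor a criterion covering all agents with scalar weights is known, for controllability or for discernibility.

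In this article we address $M$-discernibility modulo synchronization for arbitrary agents, assuming only the necessary condition that each agent is observable from its own output.

- Without invariant modes, one measured agent suffices for almost all weights, provided that both graphs are strongly connected, or both undirected and connected (Theorem 6).
- For networks of large clusters with a measured coordinator, we give a necessary and sufficient condition for almost all weights. It involves only the agent and the graphs among the clusters (Theorem 8).
- We determine, up to additive constants depending only on the agent, the ranks of a change and the numbers of measured agents for which a discernible change exists (Theorem 11).
- The exact problem on general graphs, with the agent as part of the input, is equivalent to Edmonds' problem [6] of deciding whether a symbolic determinant is nonzero (Theorem 13). An efficient deterministic criterion valid for all agents and graphs would therefore imply new circuit lower bounds [13].

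The positive results rest on the theory of non-commutative rank [5, 8, 12]. Its link with generic representations of quivers is known [4, 11], and we borrow from it the use of symmetry in Lemma 15. Quivers have also been applied to networked systems in [15], to study a different notion of controllability.

The article is organized as follows. Section 2 formulates the problem and treats agents without invariant modes. Section 3 contains the two characterizations for large networks. Section 4 proves the complexity result, and Section 5 draws conclusions. Two technical lemmas are proved in the Appendix.

**Notation.** We write $[1,N]=\{1,\dots,N\}$. The symbols $\mathbb 1$, $e_i$ and $\otimes$ denote the all-one vector, the $i$-th canonical vector and the Kronecker product. Graphs have no loops or parallel edges. The edge $(j,i)$ has weight $w_{ij}>0$. The Laplacian $L$ has off-diagonal entries $-w_{ij}$ and zero row sums, and it is symmetric if the graph is undirected. We set $\chi(\lambda)=\det(\lambda I-L)/\lambda$. A bar marks quantities after the change. All subspaces are complex, and a matrix is *injective* if it has full column rank.

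## 2. Detecting topology changes from partial measurements

Consider $N\ge2$ agents described by
$$
x_i(t+1)=Ax_i(t)+B\sum_{j}w_{ij}\big(x_j(t)-x_i(t)\big),\qquad y_i(t)=Cx_i(t),\tag{1}
$$
with $A,B\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{q\times n}$. Only the outputs of the agents in a nonempty set $\mathcal S$ are measured. Let $M$ be the matrix with rows $e_i^\top$, $i\in\mathcal S$, and let $\Phi=I_N\otimes A-L\otimes B$.

**Definition 1.** The change $L\to\bar L$ is *$M$-discernible modulo synchronization*, or simply *discernible*, if
$$
(M\otimes C)\Phi^tx_0=(M\otimes C)\bar\Phi^t\bar x_0\qquad\forall\, t\ge0
$$
holds only when $x_0=\bar x_0\in\mathbb 1\otimes\mathbb R^n$.

For $M=I$ and $C=I$ this is the notion of [7]. By taking $x_0=\mathbb 1\otimes z$ and $\bar x_0=0$, one sees that the following assumption is necessary for discernibility.

**Assumption 1.** The pair $(A,C)$ is observable.

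Let $F$ and $H$ be the maps induced by $\operatorname{diag}(L,\bar L)$ and $[\,M\ \ -M\,]$ on $\mathbb C^{2N}/\operatorname{span}(\mathbb 1_{2N})$, written in a fixed rational basis. Then $\det(\lambda I-F)=\lambda\chi(\lambda)\bar\chi(\lambda)$. Set $A_\mu=A-\mu I$. We say that *the test holds at* $\mu\in\mathbb C$ if
$$
\begin{bmatrix}I\otimes A_\mu-F\otimes B\\ H\otimes C\end{bmatrix}\quad\text{is injective.}\tag{2}
$$

**Lemma 2.** *The change is discernible if and only if the test holds at every $\mu\in\mathbb C$.*

*Proof.* The subspace $\mathbb 1_{2N}\otimes\mathbb C^n$ is invariant and unobservable for the system that runs both networks and subtracts their outputs. Discernibility says that it is the whole unobservable subspace. This means that the quotient system is observable, and (2) is the corresponding PBH test. ∎

**Definition 3** [19]. A number $\mu\in\mathbb C$ is a *network-invariant mode* if $\det(A_\mu-\lambda B)=0$ for every $\lambda\in\mathbb C$. The set of these modes is denoted by $\mathcal I$.

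Clearly $\mathcal I\subseteq\sigma(A)$. Let $\mathbb K$ be the field generated by the entries of $A$, $B$ and $C$. We can write
$$
\det(\mu I-A+\lambda B)=g(\mu)\,\psi(\mu,\lambda),
$$
where $g$ is the monic greatest common divisor of the coefficients of the powers of $\lambda$. The roots of $g$ are the elements of $\mathcal I$. The polynomial $\psi\in\mathbb K[\mu,\lambda]$ is monic in $\mu$, and $\psi(\mu,\cdot)$ is nonzero for every $\mu$.

**Definition 4.** Fix two graphs on $[1,N]$ and a set of common edges that retain their weights. At least one edge of one of the graphs is not retained. The *parameters* are the retained weights and all other weights of either graph. The change is *generic* if its parameters are algebraically independent over $\mathbb K$.

This covers disconnections, additions and weight variations, and almost every choice of the parameters is generic. Discernibility is a rank condition on a matrix that is polynomial in the parameters. Hence it holds either for all generic parameters or for no parameters at all.

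Condition (2) also makes sense for complex weights. If it holds at a given $\mu\in\mathcal I$ for one complex choice of the parameters, then it holds at $\mu$ for every generic choice. We will use this fact repeatedly.

The modes outside $\mathcal I$ are handled by the following Zariski-open conditions on $(L,\bar L)$.

- **(G1)** $F$ has simple eigenvalues and $(F,H)$ is observable.
- **(G2)** $(A-\phi B,C)$ is observable for every $\phi\in\sigma(F)$.
- **(G3)** $\psi(\cdot,\phi)$ and $\psi(\cdot,\phi')$ are coprime for every two eigenvalues $\phi,\phi'$ of $F$, counted with multiplicity.

**Lemma 5.** *Conditions (G1)–(G3) imply the test at every $\mu\notin\mathcal I$. If both graphs are strongly connected, or both are undirected and connected, then a generic change satisfies (G1) and (G3). Under Assumption 1 it also satisfies (G2).*

*Proof.* By (G1), a vector in the kernel of (2) has the form $\sum_av_a\otimes z_a$, where $Fv_a=\phi_av_a$ and $(A_\mu-\phi_aB)z_a=0$. If $\mu\notin\mathcal I$, then at most one $z_a$ is nonzero, by (G3). For that index $Hv_a\otimes Cz_a=0$, which contradicts (G1) or (G2).

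Consider now a generic change. We claim that any two roots of $\chi\bar\chi$ are algebraically independent over $\mathbb K$. For two roots of the same factor, this is Lemma 14 i). Otherwise, choose a parameter that occurs in only one Laplacian, say $L$. By Lemma 14 ii), a root of $\chi$ is transcendental over the field generated by $\mathbb K$ and the other parameters. A root of $\bar\chi$ is algebraic over that field and transcendental over $\mathbb K$. This proves the claim.

So $F$ has simple eigenvalues. Its eigenvectors are the classes of $(v,0)$ and $(0,\bar v)$, where $v$ and $\bar v$ are eigenvectors of $L$ and $\bar L$. Lemma 14 iii) then gives (G1).

If $\psi(\mu,\phi)=\psi(\mu,\phi')=0$, then $\phi$ and $\phi'$ are algebraic over $\mathbb K(\mu)$. When both are nonzero, this contradicts the claim. When $\phi=0$, the number $\mu$ is algebraic over $\mathbb K$, and hence so is $\phi'\ne0$, which is again impossible. This proves (G3).

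Finally, $(A-\lambda B,C)$ is observable at $\lambda=0$. It is therefore observable except at finitely many values of $\lambda$, all algebraic over $\mathbb K$. This gives (G2). ∎

**Theorem 6.** *Suppose that $\mathcal I=\emptyset$, and that both graphs are strongly connected, or both are undirected and connected. For every nonempty $\mathcal S$, a generic change is discernible if and only if $(A,C)$ is observable.*

*Proof.* Necessity was noted above. Sufficiency follows from Lemmas 2 and 5. ∎

## 3. Discernibility in large networks of arbitrary agents

We now allow invariant modes. For complex matrices $L',\bar L'$ of size $m\times m$, and $M'$ with $m$ columns, consider the equations
$$
(I\otimes A_\mu-L'\otimes B)x=0,\qquad(I\otimes A_\mu-\bar L'\otimes B)\bar x=0,\qquad(M'\otimes C)(x-\bar x)=0.\tag{3}
$$
If $(L',\bar L',M')=(L,\bar L,M)$, a solution of (3) generates equal outputs in the two networks. So, for a discernible change, every solution is a pair of equal synchronized states. The next lemma goes in the opposite direction.

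**Lemma 7.** *Let Assumption 1 hold. Suppose that*
$$
L=\begin{bmatrix}L'&-L'\mathbb 1\\0&0\end{bmatrix},\qquad\bar L=\begin{bmatrix}\bar L'&-\bar L'\mathbb 1\\0&0\end{bmatrix},\qquad M=\begin{bmatrix}M'&0\\0&1\end{bmatrix}.
$$
*If (3) has only the zero solution, then the test holds at $\mu$.*

*Proof.* Represent a vector in the kernel of (2) by a pair $(x,\bar x)$ with $\bar x_N=0$. Then
$$
(\Phi-\mu I)x=(\bar\Phi-\mu I)\bar x=\mathbb 1\otimes z
$$
for some $z$. The last block rows give $z=A_\mu\bar x_N=0$ and $A_\mu x_N=0$. Since also $Cx_N=0$, Assumption 1 yields $x_N=0$. The remaining components solve (3), and hence vanish. ∎

We will group the unknowns of (3) in pairs $(x_i,\bar x_i)\in\mathbb C^{2n}$, and set
$$
\hat A_\mu=\operatorname{diag}(A_\mu,A_\mu),\quad B_1=\operatorname{diag}(B,0),\quad B_2=\operatorname{diag}(0,B),\quad\hat B=B_1+B_2,\quad\hat C=[\,C\ \ -C\,].
$$

### 3.1 Clustered networks

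Let $\mathcal H$ and $\bar{\mathcal H}$ be arbitrary digraphs on $[1,p]$. Let $\mathcal N_i$ and $\bar{\mathcal N}_i$ consist of node $i$ and its in-neighbors in the two graphs. Fix a set $\mathcal S_0\subseteq[1,p]$ and a nonempty set $\mathcal R\subseteq[1,p]$ such that $\mathcal N_i=\bar{\mathcal N}_i$ for $i\notin\mathcal R$.

The *$d$-clustered network* has $p$ clusters of $d$ agents and one further agent, the *coordinator*.

- An agent of cluster $i$ receives links from all other agents of the clusters in $\mathcal N_i$, and after the change from those in $\bar{\mathcal N}_i$.
- The coordinator is linked to every agent in both directions.
- The links entering the clusters in $\mathcal R$ get new weights. All other links retain theirs.
- The coordinator and the clusters in $\mathcal S_0$ are measured.

Given $\mu$ and subspaces $U_1,\dots,U_p\subseteq\mathbb C^{2n}$, define
$$
V_i=\begin{cases}\hat A_\mu U_i+\sum_{j\in\mathcal N_i}\hat BU_j,&i\notin\mathcal R,\\[3pt]\hat A_\mu U_i+\sum_{j\in\mathcal N_i}B_1U_j+\sum_{j\in\bar{\mathcal N}_i}B_2U_j,&i\in\mathcal R.\end{cases}
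$$

**Theorem 8.** *Let Assumption 1 hold and let $d\ge p(2n+q)$. The following facts are equivalent.*

*i) The change of the $d$-clustered network is discernible for some weights.*

*ii) It is discernible for all generic weights.*

*iii) For every $\mu\in\mathcal I$ and all subspaces $U_1,\dots,U_p\subseteq\mathbb C^{2n}$,*
$$
\sum_{i=1}^p\dim U_i\ \le\ \sum_{i=1}^p\dim V_i+\sum_{i\in\mathcal S_0}\dim\hat CU_i.\tag{4}
$$

*Proof.* Let $L',\bar L',M'$ be the restrictions of $L,\bar L,M$ to the clusters. The matrix of (3) has one block column for each cluster. Its block row for cluster $i$ contains:

- the term $E_i\otimes\hat A_\mu$ in column $i$, with $E_i=I_d$;
- if $i\notin\mathcal R$, the terms $-L'_{ij}\otimes\hat B$, $j\in\mathcal N_i$;
- if $i\in\mathcal R$, the terms $-L'_{ij}\otimes B_1$, $j\in\mathcal N_i$, and $-\bar L'_{ij}\otimes B_2$, $j\in\bar{\mathcal N}_i$.

Each $i\in\mathcal S_0$ contributes a further block row, with $M_i\otimes\hat C$ in column $i$ and $M_i=I_d$. If all the $d\times d$ factors are left free, we obtain a space $\mathcal B(d)$ as in Lemma 15. Its deficiency $\delta$ is the left side of (4) minus the right side.

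*i) ⇒ iii).* By Lemma 15 i), the solutions of (3) form a space of dimension at least $d\delta$. Extend them by a zero state for the coordinator, and impose the $2n$ equations of the coordinator itself. By discernibility, the resulting solutions are synchronized, and hence zero. So $d\delta\le2n<d$, and the integer $\delta$ is not positive.

*iii) ⇒ ii).* Fix $\mu\in\mathcal I$. By Lemma 15 ii), $\mathcal B(d)$ contains an injective matrix. Injectivity is an open condition, so we may assume that all $E_i$ and $M_i$ are invertible. Multiplying the block rows by their inverses makes them identities.

The resulting $L'$ and $\bar L'$ come from complex weights of the $d$-clustered network. Indeed, give zero weight to the links entering the coordinator, and use the links leaving it to make the row sums zero. By Lemma 7, the test holds at $\mu$ for these weights, and hence for generic ones. Both graphs are strongly connected, so Lemma 5 covers every $\mu\notin\mathcal I$.

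*ii) ⇒ i)* is obvious. ∎

The weights do not appear in (4). By the proof of Lemma 15, condition iii) states that certain matrix spaces have full non-commutative column rank. When the data and the invariant modes are rational, it can therefore be checked in deterministic polynomial time [12].

### 3.2 The size of a change and the number of measured agents

We measure the size of a change by $\operatorname{rank}(L-\bar L)$. This is at most the number of modified edges, and at most the number of agents whose incoming links are modified.

Let $J=\begin{bmatrix}0\\I_n\end{bmatrix}$. For $\mu\in\mathcal I$ and subspaces $U\subseteq\mathbb C^{2n}$ and $T\subseteq\mathbb C^n$, define the integers
$$
\begin{aligned}
a&=\dim U-\dim(\hat A_\mu U+\hat BU+JT),\\
b&=\dim(T+[\,0\ \ B\,]U)-\dim T,\\
c&=\dim\hat CU.
\end{aligned}\tag{5}
$$

**Definition 9.** The *discernibility region* $\Pi$ of the agent $(A,B,C)$ is the set of $(\kappa,\sigma)\in\mathbb R_+^2$ such that $a\le b\kappa+c\sigma$ for all the triples (5).

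There are finitely many such triples, and they satisfy $b,c\ge0$ and $a\le2n$. So $\Pi$ is either empty or an unbounded rational convex polygon that is closed under increasing $\kappa$ and $\sigma$.

Call a triple $(m,k,s)$ of nonnegative integers *admissible* if there exist complex matrices $L',\bar L'$ of size $m\times m$ and $M'$ of size $s\times m$ such that:

- $\operatorname{rank}(L'-\bar L')\le k$;
- for every $\mu\in\mathcal I$, (3) has only the zero solution.

By taking direct sums, one sees that admissible triples can be added. Admissibility is also preserved if $k$ or $s$ is increased, or is reduced to $m$.

**Lemma 10.**

*i) If $L',\bar L'$ are $m\times m$, $\operatorname{rank}(L'-\bar L')\le k$ and $M'$ has $s$ rows, then the solutions of (3) form a space of dimension at least $am-bk-cs$.*

*ii) If $m\ge1$ and $(k/m,s/m)\in\Pi$, then $(dm,dk,ds)$ is admissible for all sufficiently large $d$.*

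*iii) There is a constant $c_1$, depending only on the agent, such that $(m,k,s)$ is admissible whenever $m\ge c_1$ and, for some $(\kappa,\sigma)\in\Pi$,*
$$
k\ge\min(m,\kappa m+c_1),\qquad s\ge\min(m,\sigma m+c_1).
$$

*Proof.* Write $\bar L'=L'-\beta\gamma$, with $\beta$ of size $m\times k$ and $\gamma$ of size $k\times m$, and introduce the unknown $\eta=(\gamma\otimes B)\bar x$. The solutions of (3) correspond bijectively to the kernel of
$$
\begin{bmatrix}E_1\otimes\hat A_\mu-L'\otimes\hat B&\beta\otimes J\\ \gamma\otimes[\,0\ \ B\,]&-E_2\otimes I_n\\ M'\otimes\hat C&0\end{bmatrix},\tag{6}
$$
with $E_1=I_m$ and $E_2=I_k$. If $E_1,E_2,L',\beta,\gamma,M'$ are left free, the matrices (6) form a space as in Lemma 15. The deficiency of $(U,T)$ is $am-bk-cs$, so i) follows from Lemma 15 i).

For ii), fix $\mu\in\mathcal I$. For large $d$, Lemma 15 ii) provides an injective matrix (6) with sizes $(dm,dk,ds)$. We may take $E_1$ and $E_2$ invertible, and normalize them to identities. The choices of $(L',\beta,\gamma,M')$ that work for $\mu$ thus form a nonempty Zariski-open set. These finitely many sets have a common point.

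For iii), assume $\Pi\ne\emptyset$. The cone
$$
\mathcal C=\{(m,k,s)\in\mathbb R^3_+:\ am\le bk+cs\text{ for all the triples (5)}\}
$$
is generated by finitely many integer vectors. By ii), we may scale them so that they are all admissible; those with $m=0$ are trivially so.

Since $\Pi\neq\emptyset$, every triple with $a>0$ has $b+c\ge1$. Hence $(1,2n,2n)\in\mathcal C$, and there is $\ell_0\ge1$ such that $(\ell,2n\ell,2n\ell)$ is admissible for all $\ell\ge\ell_0$.

Express $(m-\ell_0)(1,\kappa,\sigma)$ as a nonnegative combination of the generators, and round the coefficients down. This gives an admissible triple $(m',k',s')$ with
$$
k'\le\kappa m,\qquad s'\le\sigma m,\qquad \ell_0\le m-m'\le\ell_1,
$$
where $\ell_1$ depends only on the agent. Adding $(\ell,2n\ell,2n\ell)$ with $\ell=m-m'$ proves the claim for $c_1=2n\ell_1$. ∎

**Theorem 11.** *Let Assumption 1 hold.*

*i) If $N>n$, and a change of rank $k$ between any two weighted digraphs is discernible from $s$ agents, then*
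$$
\Big(\frac{k+n}{N},\ \frac{s+n}{N}\Big)\in\Pi .
$$

*Conversely, there is a constant $c_0$, depending only on the agent, with the following property. Let $(\kappa,\sigma)\in\Pi$ and $N\ge c_0$, and let $k\le N-1$ and $s\le N$ be integers such that*
$$
k\ge\min(N-1,\kappa N+c_0),\qquad s\ge\min(N,\sigma N+c_0).
$$

*ii) On the complete digraph, a generic change of the weights of the links entering the agents $1,\dots,k$ is discernible from $\mathcal S=[1,s-1]\cup\{N\}$.*

*iii) If $N$ is odd, then on the complete undirected graph almost every change $\bar L=L-\beta\Gamma\beta^\top$ is discernible from any given $s$ agents. Here $\beta\in\mathbb R^{N\times k}$ satisfies $\mathbb 1^\top\beta=0$, $\Gamma$ is symmetric, and "almost every" refers to $(L,\beta,\Gamma)$.*

*Proof.* *i)* For $(L',\bar L',M')=(L,\bar L,M)$, the solutions of (3) are pairs of equal synchronized states. They form a space of dimension at most $n$. By Lemma 10 i),
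$$
aN\le bk+cs+n\tag{7}
$$
for all the triples (5). If $b+c\ge1$, this gives $aN\le b(k+n)+c(s+n)$. If $b=c=0$, it gives $a\le0$, because $N>n$.

*ii)* Take $c_0=2c_1+4$. The triple $(N-1,k,s-1)$ is admissible by Lemma 10 iii). The choices of $(L',\beta,\gamma,M')$ that show this form a Zariski-open set. So we may assume that $\beta$ and $M'$ have full rank, and that $\operatorname{im}\beta$ and $\ker M'$ are in general position.

After a similarity and a change of basis in the rows of $M'$, we have
$$
\operatorname{im}\beta=\operatorname{span}(e_1,\dots,e_k),\qquad M'=[\,I_{s-1}\ \ 0\,].
$$
Then $L'$ and $\bar L'$ differ only in their first $k$ rows. Lemma 7 yields complex parameters for which the test holds on $\mathcal I$. Hence it holds on $\mathcal I$ for generic parameters, and Lemma 5 covers the other values of $\mu$.

*iii)* Let $N=2m+1$. The triple $(m,\lfloor k/2\rfloor,\lfloor(s-1)/2\rfloor)$ is admissible. Since nonempty Zariski-open sets intersect, we can choose $(L',\bar L')$ so that both this pair and its transpose show admissibility, each with a suitable output matrix.

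The matrices $\operatorname{diag}(L',L'^\top)$ and $\operatorname{diag}(\bar L',\bar L'^\top)$ then show that $(2m,k,s-1)$ is admissible. Both are self-adjoint for the nondegenerate symmetric bilinear form with matrix $\begin{bmatrix}0&I\\I&0\end{bmatrix}$. By a small perturbation, we may assume that the $s-1$ output functionals are independent and span a nondegenerate subspace.

Over $\mathbb C$, nondegenerate symmetric forms of equal dimension are isometric. Applying this to that subspace and to its orthogonal complement, we obtain an isometry of $\mathbb C^{2m}$ onto $\mathbb 1^\perp\subset\mathbb C^N$ that carries the output functionals onto the span of the $(e_i-e_j)^\top$, $i,j\in\mathcal S$.

Extend the two operators by zero on $\mathbb 1$. This gives complex symmetric matrices $L,\bar L$ of the form in the statement, with
$$
F\cong0\oplus L|_{\mathbb 1^\perp}\oplus\bar L|_{\mathbb 1^\perp}.
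$$
Let $(\zeta,\xi,\bar\xi)$ lie in the kernel of (2), with $\mu\in\mathcal I$. Then $C\zeta+C(\xi_i-\bar\xi_i)=0$ for all $i\in\mathcal S$. Taking differences and using admissibility gives $\xi=\bar\xi=0$. Assumption 1 then gives $\zeta=0$. So the test holds on $\mathcal I$ for a nonempty Zariski-open set of $(L,\beta,\Gamma)$.

Conditions (G1)–(G3) also hold on a nonempty Zariski-open set. Indeed, the family contains the generic variation of the weight of a single edge, to which Lemma 5 applies. Almost every real $(L,\beta,\Gamma)$ lies in both sets. ∎

Example 2 will show that the parity restriction in iii) cannot be removed. The next corollary shows that no agent lies between the case of Theorem 6 and the case in which both $k$ and $s$ must grow linearly with $N$.

**Corollary 12.** *If $\mathcal I=\emptyset$, then $\Pi=\mathbb R_+^2$. If $\mathcal I\ne\emptyset$, then every change of rank $k$ that is discernible from $s$ agents satisfies*
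$$
N\le(n-1)k+n,\qquad2N\le qs+n .
$$

*Proof.* The first claim is immediate. Let $\mu\in\mathcal I$, and let $\sum_{j=0}^{\varepsilon}z_j\lambda^j$ be a nonzero polynomial vector of least degree in the kernel of $A_\mu-\lambda B$. By Kronecker's theory of pencils, its coefficients are linearly independent. They satisfy
$$
A_\mu z_0=0,\qquad A_\mu z_j=Bz_{j-1},\qquad Bz_\varepsilon=0 .
$$
Their span $Z$ therefore has $\dim Z=\varepsilon+1$, $A_\mu Z\subseteq BZ$ and $\dim BZ\le\varepsilon\le n-1$.

The choice $U=\{(z,z):z\in Z\}$, $T=0$ gives $a\ge1$, $b\le n-1$ and $c=0$. The choice $U=Z\oplus Z$, $T=BZ$ gives $a\ge2$, $b=0$ and $c\le q$. Now apply (7). ∎

The second inequality is the analogue of the bound in [19]. In general, separate bounds on $k$ and $s$ do not describe $\Pi$, because the two quantities can be traded against each other.

To show this, we associate an agent $\Sigma_P$ with every real $q\times r$ polynomial matrix $P(\lambda)=\sum_{j=0}^DP_j\lambda^j$. Its state is $\xi=(\xi_0,\dots,\xi_D)$, with $\xi_j\in\mathbb R^r$, and
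$$
A\xi=(\xi_1,\dots,\xi_D,0),\qquad B\xi=(\xi_0,\dots,\xi_{D-1},0),\qquad C\xi=\sum_jP_j\xi_j .
$$
The eigenvalues of $A-\lambda B$ are $-\lambda$ and $0$, so $\mathcal I=\{0\}$. Assumption 1 holds if and only if $P_0$ is injective. For any square matrix $F$, the kernel of $I\otimes A-F\otimes B$ consists of the vectors with components $\xi_j=(F^j\otimes I_r)u$. Hence the test holds at $0$ if and only if
$$
\sum_jHF^j\otimes P_j\quad\text{is injective.}\tag{8}
$$

**Example 1.** Let $P=(1,\lambda,\lambda^4)^\top$. The agent has five state components, three of which are measured. We claim that
$$
\Pi=\{(\kappa,\sigma):\ 4\kappa\ge1,\ \ 3\sigma\ge2,\ \ \kappa+\sigma\ge1\}.
$$
Dropping the primes, (3) becomes $M(L^ju-\bar L^j\bar u)=0$ for $j=0,1,4$. With $\bar L=L-\beta\gamma$, $z=u-\bar u$ and $\eta_i=\gamma\bar L^i\bar u$, these equations read
$$
Mz=0,\qquad M(Lz+\beta\eta_0)=0,\qquad M\Big(L^4z+\sum_{i=0}^3L^{3-i}\beta\eta_i\Big)=0 .
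$$
An admissible triple must satisfy three inequalities.

- Counting equations gives $2m\le3s$.
- Imposing $z=0$ and $\eta_0=\dots=\eta_3=0$ gives $m\le4k$.
- Imposing $z=0$, $\eta_0=0$ and the third equation gives $m\le k+s$.

By Lemma 10 ii), $\Pi$ is contained in the stated region.

Conversely, take generic data with $(m,k,s)=(4,1,3)$ or $(3,1,2)$. The first two equations give $z=0$ and $\eta_0=0$. For $m=4$, the matrix $M[\,L^2\beta\ \ L\beta\ \ \beta\,]$ is invertible, so all the $\eta_i$ vanish.

For $m=3$, the Cayley–Hamilton theorem gives $\eta_3=\theta_1\eta_1+\theta_2\eta_2$, where $\theta_1$ and $\theta_2$ can be assigned freely through $\gamma$. The matrix $M[\,(L^2+\theta_1I)\beta\ \ (L+\theta_2I)\beta\,]$ is generically invertible, so again all the $\eta_i$ vanish.

In both cases $\bar u=0$, because $(\bar L,\gamma)$ is observable. By Lemma 10 i), the vertices $(1/4,3/4)$ and $(1/3,2/3)$ belong to $\Pi$, which proves the claim.

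## 4. The limits of exact criteria

Theorem 8 requires large clusters, and Theorem 11 has an additive error. We now explain why an exact criterion for all graphs and agents is of a different order of difficulty.

*Edmonds' problem* [6] is the following: given rational $r\times r$ matrices $R_0,\dots,R_\ell$, decide whether
$$
\det(R_0+y_1R_1+\dots+y_\ell R_\ell)\tag{9}
$$
is a nonzero polynomial. It has an efficient randomized algorithm, whereas a deterministic polynomial-time algorithm would imply circuit lower bounds [13].

**Theorem 13.** *The following problems are equivalent under polynomial-time many-one reductions.*

*i) Edmonds' problem.*

*ii) Given a rational agent, two graphs, the retained edges and $\mathcal S$, decide whether the generic change is discernible.*

*iii) Given a rational agent, a graph and $\mathcal S$, decide whether $(\Phi,M\otimes C)$ is observable for generic weights.*

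*More precisely, for every instance (9) and every $N\ge\ell+1$ there is an agent of dimension $2Nr$ with the following property. Take any connected undirected graph on $N$ nodes, any edge whose removal leaves it connected, and any single measured agent. Then the generic disconnection of that edge is discernible if and only if (9) is nonzero.*

*Proof.* We begin with the last statement. Let $m=2N-1$. Define $Q_{m-i}=R_i$ for $i\in[0,\ell]$, and $Q_j=0$ for the remaining $j\in[1,m]$. Take the agent $\Sigma_P$ with $D=m$ and output
$$
C\xi=(\xi_j-Q_j\xi_0)_{j\in[1,m]} .
$$
Write $\det(\lambda I-F)=\sum_{j=0}^mf_j\lambda^j$, so that $f_m=1$ and $f_0=0$.

By Lemma 5, $(F,H)$ is observable, and $H$ is a single row. Setting $h_j=(HF^j\otimes I_r)u$, the map $u\mapsto(h_0,\dots,h_{m-1})$ is therefore bijective. By the Cayley–Hamilton theorem, $h_m$ is determined by $\sum_jf_jh_j=0$.

The vector $u$ is in the kernel of (8) if and only if $h_j=Q_jh_0$ for all $j\in[1,m]$. This kernel is thus isomorphic to the kernel of
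$$
\sum_{j=1}^mf_jQ_j=R_0+f_{m-1}R_1+\dots+f_{m-\ell}R_\ell .\tag{10}
$$
If (10) is singular, the test fails at $0$. If it is nonsingular, the test holds at $0$, and the $Q_j$ have no common nonzero kernel vector. Then $P_0$ is injective, Assumption 1 holds, and Lemma 5 gives the test at every $\mu\ne0$. So the change is discernible if and only if (10) is nonsingular.

It remains to show that $f_{m-1},\dots,f_{m-\ell}$ are algebraically independent polynomials in the weights. It suffices to check this after setting the weight of the disconnected edge to zero. Then $\det(\lambda I-F)=\lambda\bar\chi^2$. Writing $\bar\chi=\sum_i\bar\chi_i\lambda^{N-1-i}$, we get
$$
f_{m-i}=2\bar\chi_i+\text{a polynomial in }\bar\chi_1,\dots,\bar\chi_{i-1},\qquad i\in[1,N-1].
$$
The coefficients $\bar\chi_1,\dots,\bar\chi_{N-1}$ are algebraically independent by Lemma 14 i). This proves the last statement. Applied to the cycle with $\max(3,\ell+1)$ nodes, it reduces i) to ii).

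To reduce i) to iii), repeat the construction with $(L,e_1^\top)$ in place of $(F,H)$ and $m=N$. The proof of Lemma 5 applies to this pair, and the coefficients $f_{m-i}$ are now those of $\chi$.

For the converse reductions, both ii) and iii) ask whether a pair $(\Psi,\Theta)$ is generically observable, where $\Psi$ has polynomial size $\nu$ and entries affine in the parameters. Observability is equivalent to injectivity of the linear system
$$
z_{t+1}=\Psi z_t\quad(0\le t\le\nu-2),\qquad\Theta z_t=0\quad(0\le t\le\nu-1)
$$
in the unknowns $z_0,\dots,z_{\nu-1}$. Its matrix is affine in the parameters and has at least as many rows as columns. Appending columns of new variables makes it square, and gives an equivalent instance of i). ∎

By transposition, the theorem also applies to structural controllability of networks of identical multivariable agents with scalar weights on undirected graphs.

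The agents used for ii) have dimension larger than $N$. Some growth is unavoidable for a single edge: if $N\ge2n$ and the graph stays connected, Theorem 6 and Corollary 12 show that the generic disconnection is discernible exactly when $(A,C)$ is observable and $\mathcal I=\emptyset$.

The next example shows that even a fixed agent can produce an obstruction that the inequalities (5) do not detect. It uses the classical space of $3\times3$ skew-symmetric matrices [14].

**Example 2.** Let $\omega(\lambda)=(\lambda,\lambda^2,\lambda^3)^\top$, and let $\Omega(\lambda)=\sum_{j=1}^3\Omega_j\lambda^j$ be the skew-symmetric matrix of the cross product with $\omega(\lambda)$. Consider the twelve-dimensional agent $\Sigma_P$ with $P=\begin{bmatrix}I_3\\\Omega\end{bmatrix}$. It satisfies Assumption 1.

Let both graphs be undirected, and let all agents be measured. On $\mathbb 1^\perp$, the equations (3) at $\mu=0$ reduce to $u=\bar u$ and
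$$
\sum_{j=1}^3\big((L^j-\bar L^j)\otimes\Omega_j\big)u=0 .\tag{11}
$$
This operator is skew-symmetric on a space of dimension $3(N-1)$. If $N$ is even, it is singular. Hence no change between undirected graphs with an even number of nodes is discernible, whatever the weights and the measured agents.

Now let $N$ be odd, and split $\mathbb 1^\perp$ into orthogonal planes. On each plane take
$$
L=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad\bar L=\frac32\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$
Then (11) becomes
$$
\omega(1)\times u_1=\omega(2)\times u_2=\tfrac12\,\omega(3)\times(u_1+u_2).
$$
The common value is orthogonal to the independent vectors $\omega(1),\omega(2),\omega(3)$, so it is zero. Thus $u_1$, $u_2$ and $u_1+u_2$ are multiples of $\omega(1)$, $\omega(2)$ and $\omega(3)$, respectively, which forces $u_1=u_2=0$.

As in the proof of Theorem 11 iii), the test holds at $0$ for this choice, and hence generically. By Lemma 5, a generic change of all the weights of the complete undirected graph is discernible for every odd $N\ge3$.

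## 5. Conclusions

We have studied discernibility modulo synchronization from partial measurements, with unknown initial states. For observable agents without invariant modes, one measured agent suffices for generic changes between strongly connected graphs. For the other agents, both the rank of a discernible change and the number of measured agents must be proportional to the size of the network, and the attainable proportions form an explicit polygon. A subspace inequality decides the question for large clustered networks with a coordinator. With the agent as part of the input, the exact question on general graphs is equivalent to Edmonds' problem.

Two problems remain open. The first is the complexity of the exact question for a fixed agent on arbitrary sparse graphs; by Example 2, any criterion must account for parity. The second is the weaker notion of output discernibility, in which both networks start from the same state. Our sufficient conditions apply to it, but we have not shown that they are necessary.

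## Appendix

Part iii) of the first lemma is known for undirected graphs, as is the simplicity of the spectrum; see [16] and the references therein.

**Lemma 14.** *Let $L$ be the Laplacian of a strongly connected digraph, or of a connected undirected graph, with $N\ge2$. Suppose that the weights $w$ are algebraically independent over a field $\mathbb K\subset\mathbb R$. Then:*

*i) the $N-1$ roots of $\chi$, and equivalently its non-leading coefficients, are algebraically independent over $\mathbb K$;*

*ii) each root of $\chi$ is transcendental over the field generated by $\mathbb K$ and all the weights except any given one;*

*iii) no eigenvector of $L$ has a zero entry.*

*Proof.* *i)* It suffices to prove that the coefficients are independent after the weights outside a spanning tree are set to zero. In the directed case, $L$ is then triangular up to a permutation, and the roots of $\chi$ are the tree weights.

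In the undirected case, consider any nonzero complex choice of the tree weights. Write $L=XWX^\top$, where $X$ is the incidence matrix of the edges with nonzero weight and $W$ is diagonal and invertible. Since $X$ is real and injective, $WX^\top X$ is invertible, so $L$ has a nonzero eigenvalue. Thus the coefficient map $\mathbb C^{N-1}\to\mathbb C^{N-1}$ has the fiber $\{0\}$ over $0$. By the fiber dimension theorem, it is dominant.

*ii)* We first show that $\chi$ is irreducible over $\mathbb K(w)$. By the matrix-forest theorem [2],
$$
\det(\lambda I+L)=\sum_{\mathcal F}c_{\mathcal F}\,\lambda^{N-|\mathcal F|}\prod_{e\in\mathcal F}w_e ,
$$
where $\mathcal F$ ranges over the sets of edges, and the coefficients are as follows.

- In the directed case, $c_{\mathcal F}=1$ if $\mathcal F$ has no directed cycle and no two edges with the same head. Otherwise $c_{\mathcal F}=0$.
- In the undirected case, $c_{\mathcal F}$ is the product of the sizes of the components if $\mathcal F$ is a forest. Otherwise $c_{\mathcal F}=0$.

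Suppose that $\det(\lambda I+L)/\lambda$ is a product of two monic factors of positive degree. By Gauss's lemma they are polynomials in $(\lambda,w)$, and they are homogeneous. Each weight occurs in exactly one factor. Each factor contains some weight, because $\chi(0)\ne0$. So the edges split into two nonempty classes $\mathcal E_1,\mathcal E_2$ such that
$$
c_{\mathcal F}=c_{\mathcal F\cap\mathcal E_1}\,c_{\mathcal F\cap\mathcal E_2}\qquad\text{for all }\mathcal F .
$$

In the undirected case, two adjacent edges from different classes give $3=2\cdot2$, a contradiction.

In the directed case, two edges with the same head must be in the same class. So the classes partition the nodes according to the edges entering them. By strong connectivity, some simple directed cycle meets both parts. Its edge set gives $0=1\cdot1$, again a contradiction.

Now suppose that a root of $\chi$ is algebraic over the field that omits the weight $w_e$. By irreducibility, so are all the roots, and hence so is $\operatorname{tr}L$. This is impossible, because $\operatorname{tr}L$ depends on $w_e$.

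*iii)* By i), all the eigenvalues are simple, and the eigenvalue $0$ has eigenvector $\mathbb 1$. If the eigenvector of one root of $\chi$ vanishes at node $i$, then by Galois conjugation so do those of all the roots. Then $e_i^\top L$ annihilates a basis of eigenvectors, so row $i$ of $L$ is zero. This contradicts connectivity. ∎

For a linear space $\mathcal B$ of matrices and a subspace $Z$, let $\mathcal B(Z)=\sum_{X\in\mathcal B}XZ$. We use the following published result [5, 12].

> **Non-commutative rank theorem.** Let $\mathcal B\subseteq\mathbb C^{\nu\times\nu}$ be a linear space such that $\dim\mathcal B(Z)\ge\dim Z$ for every subspace $Z$. Then $\mathbb C^{d\times d}\otimes\mathcal B$ contains a nonsingular matrix for every $d\ge\nu$.

Fix nonnegative integers $m_j$ and $m_i'$, and finite sets $\mathcal T_{ij}$ of complex $n_i'\times n_j$ matrices. Let $\mathcal B(d)$ be the space of block matrices whose $(i,j)$ block is
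$$
\sum_{X\in\mathcal T_{ij}}Y_{ijX}\otimes X,
$$
where the $Y_{ijX}$ are arbitrary matrices of size $dm_i'\times dm_j$. The *deficiency* of a family of subspaces $U_j\subseteq\mathbb C^{n_j}$ is
$$
\delta=\sum_jm_j\dim U_j-\sum_im_i'\dim W_i,\qquad W_i=\sum_j\sum_{X\in\mathcal T_{ij}}XU_j .
$$

**Lemma 15.**

*i) The kernel of every matrix in $\mathcal B(d)$ has dimension at least $d\delta$.*

*ii) If $\delta\le0$ for every family, then $\mathcal B(d)$ contains an injective matrix for every $d\ge\sum_im_i'n_i'$.*

*Proof.* *i)* Every matrix in $\mathcal B(d)$ maps $\bigoplus_j\mathbb C^{dm_j}\otimes U_j$ into $\bigoplus_i\mathbb C^{dm'_i}\otimes W_i$.

*ii)* Let $\mathcal B=\mathcal B(1)$. The function $Z\mapsto\dim Z-\dim\mathcal B(Z)$ is supermodular. The sum of two maximizers is therefore a maximizer, and there is a unique largest maximizer $Z^*$.

Right multiplication by $\bigoplus_jG_j\otimes I_{n_j}$, with invertible $G_j$, maps $\mathcal B$ onto itself. So $Z^*$ is invariant under all these matrices, and hence under their linear span. It follows that $Z^*=\bigoplus_j\mathbb C^{m_j}\otimes U_j$ for some subspaces $U_j$, where we take $U_j=0$ if $m_j=0$.

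The factors $Y_{ijX}$ are independent, so $\mathcal B(Z^*)=\bigoplus_i\mathbb C^{m_i'}\otimes W_i$. The maximum thus equals a deficiency, and is not positive. Hence $\dim\mathcal B(Z)\ge\dim Z$ for all $Z$.

In particular, the number $\nu=\sum_im_i'n_i'$ of rows is at least the number of columns. Append columns with arbitrary entries to obtain a space of $\nu\times\nu$ matrices. The inequality persists, because a subspace with a nonzero component in the new coordinates is mapped onto $\mathbb C^\nu$. For $d\ge\nu$, the non-commutative rank theorem provides a nonsingular matrix. Deleting the appended columns leaves an injective matrix in $\mathbb C^{d\times d}\otimes\mathcal B$, which coincides with $\mathcal B(d)$ up to permutations of rows and columns. ∎
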